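\documentclass{article}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{extheorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ER}{\mathcal{E}_R}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}

\title{Error estimates for POD-DL-ROMs: an elementary proof of the upper bound through a scalar latent code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A POD-DL-ROM approximates the solution of a parametrized PDE by composing a reduced network, a decoder and a basis obtained by proper orthogonal decomposition (POD). Brivio, Fresca, Franco and Manzoni bounded the size that the two networks need in order to reach a prescribed relative error. Their proof combines an error decomposition formula with two general approximation theorems for ReLU networks. We give a short, self-contained proof that uses none of these. It consists of {\em (i)} choosing one training snapshot in each cell of a grid, {\em (ii)} writing down a decoder whose range is a curve passing close to every reduced solution, and {\em (iii)} using a lookup table as the reduced network. The resulting bounds are slightly stronger: the depth does not depend on the tolerance, the logarithmic factors disappear, and the decoder exponent $n/(s-1)$ becomes $n/s$.
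\end{abstract}

\noindent{\small\textbf{Keywords} Reduced order modeling, parametrized PDEs, proper orthogonal decomposition, ReLU networks, approximation bounds, space-filling curves}

\section{Introduction}

After discretization in space, a time-dependent parametrized PDE defines a map from a parameter $\bm\mu\in\cP\subset\R^p$ and a time $t\in\cT=[0,T]$ to a vector $\bu(\bm\mu,t)\in\R^{N_h}$. This map is expensive to evaluate when $N_h$ is large, and a reduced order model (ROM) is a cheaper substitute for it. The POD-DL-ROM of Fresca and Manzoni \cite{FM} has the form
\[
\bu(\bm\mu,t)\approx\bV\psi(\phi(\bm\mu,t)).
\]
Here $\bV\in\R^{N_h\times N}$ is a POD basis computed from sampled solutions, while the \emph{reduced network} $\phi:\R^{p+1}\to\R^n$ and the \emph{decoder} $\psi:\R^n\to\R^N$ are neural networks. We are concerned with how large $\phi$ and $\psi$ have to be for the relative error $\ER$ to fall below a tolerance $\eps$.

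\subsection{Literature review and known results}

The reference result is the main theorem of \cite{BFFM}. We summarize it here and spell out its hypotheses in Sections~\ref{sec:setting} and~\ref{sec:main}.

\begin{extheorem}[Brivio et al.\ {\cite[Theorem 3.3]{BFFM}}]
Let $\bu$ be Lipschitz with $\|\bu\|\ge m>0$. Take sufficiently many snapshots, and let $N$ be the least dimension for which the discarded POD eigenvalues sum to at most $m^2\eps^2/9$. Suppose that the reduced solutions admit a perfect embedding in $\R^n$ with regularity $s\gg s'\ge2$. Then $\ER<\eps$ is achieved, with probability greater than $1-\delta$, by ReLU networks $\psi$ and $\phi$ with at most $c\log(\eps^{-1})$ layers and, respectively, at most
\[
cN\eps^{-n/(s-1)}\log(\eps^{-1})\qquad\text{and}\qquad cn\,\eps^{-(p+1)}\log(\eps^{-1})
\]
active weights.
\end{extheorem}

The proof in \cite{BFFM} follows a scheme of Franco, Manzoni and Zunino \cite{FMZ}. It obtains $\phi$ from Yarotsky's uniform approximation theorem \cite{Yar} and $\psi$ from the $W^{1,\infty}$ version due to G\"uhring, Kutyniok and Petersen \cite{GKP}. Kotowski and Ohlberger \cite{KO} have since derived analogous bounds for adaptive bases, again from general approximation theorems. We know of no earlier proof that does without such theorems.

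Our argument quotes no result on neural networks, but it borrows several ideas:
\begin{itemize}
\item[(i)] Bailey and Telgarsky \cite{BT} showed that iterated tent maps give small ReLU networks whose range nearly fills a cube. This is the closest precedent for our decoder, and the second step in the proof of Proposition~\ref{prop:decoder} is their construction. It has been developed in \cite{PMB,RBPB} to generate distributions from a scalar input; see also \cite{WNWL} for curves that nearly fill a manifold.
\item[(ii)] Local Taylor expansion on a grid is the starting point of \cite{Yar}. Passing a multivariate function through a scalar code is the theme of Kolmogorov--Arnold representations; see \cite{SH}.
\item[(iii)] Tabulating values on grid cells and neglecting thin boundary layers is a standard device \cite{PV,LSYZ}. Rates at fixed depth and without logarithms are known for the $L^p$ approximation of smooth scalar functions \cite{PV,VP}, so the gain in the bounds is to be expected. Our contribution is the short route to them.
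\item[(iv)] Xu and Mannor \cite{XM} control generalization errors, including that of principal component analysis, by counting samples in the cells of a fixed partition. Proposition~\ref{prop:sampling} is a crude one-sided argument of this kind.
\end{itemize}

\subsection{Overall idea and structure of the paper}

The perfect embedding provides an exact decoder $\Psi_*$ and an exact latent map, and the known proof approximates both as functions. The theorem asks for less. The reduced network is allowed about $\eps^{-(p+1)}$ weights, enough to assign an \emph{arbitrary} latent code to each cell of a grid of step $\eps$. So it does not matter where $\psi$ takes a given value. We only need
\[
\text{the range of $\psi$ to pass within $O(\eps)$ of every reduced solution.}
\]
This is easy to arrange. By Taylor's formula, each reduced solution is close to a sum of a bounded number of points on one polygonal curve. A sawtooth map lets a single real number specify all these points. The Taylor monomials are thus stored in the latent code, and no network has to compute them. The grid that carries the codes also takes care of the sampling, because it is enough to reproduce one well chosen training snapshot per cell.

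Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} contains the whole proof, and Section~\ref{sec:comparison} compares it with the original one. Appendix~\ref{app} justifies a side remark on the constant $c$.

\section{An overview of the POD-DL-ROM setting}\label{sec:setting}

\subsection{Problem formulation}

Let $\cP\subset\R^p$ be compact with positive Lebesgue measure $|\cP|$, and write $X=\cP\times\cT$ and $x=(\bm\mu,t)$. The PDE enters only through the parameter-to-solution map $\bu:X\to\R^{N_h}$. As in \cite{BFFM}, vectors are measured in the Euclidean norm $\|\cdot\|$, and the relative error is
\[
\ER=\biggl(\int_X\frac{\|\bu(x)-\bV\psi(\phi(x))\|^2}{\|\bu(x)\|^2}\,dx\biggr)^{1/2}.
\]
A ReLU network with $\ell$ layers is a map $A_\ell\circ\rho\circ\dots\circ\rho\circ A_1$, where the $A_i$ are affine and $\rho(y)=\max\{y,0\}$ acts componentwise. Its \emph{active weights} are the nonzero entries of its matrices and bias vectors.

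\subsection{POD and the perfect embedding}

Let $\Xi$ be the list of the $N_{data}=N_sN_t$ training inputs, formed by pairing $N_s$ parameters with $N_t$ times. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of the correlation matrix
\[
\mathbf{C}=\frac{|X|}{N_{data}}\sum_{x\in\Xi}\bu(x)\bu(x)^T .
\]
For $1\le N\le N_h$, the columns of the POD matrix $\bV$ are orthonormal eigenvectors for the first $N$ eigenvalues. Computing the trace of $(\mathbf I-\bV\bV^T)\mathbf C$ in two ways gives
\begin{equation}\label{eq:pod}
\frac{|X|}{N_{data}}\sum_{x\in\Xi}\|\bu(x)-\bV\bV^T\bu(x)\|^2=\sum_{k>N}\sigma_k^2 .
\end{equation}

\begin{definition}\label{def:embedding}
The reduced solutions $\bm q(x)=\bV^T\bu(x)$ admit a \emph{perfect embedding} in $\R^n$, with regularity $s,s'$ and constants $C_1,C_2$, if
\[
\Psi_*(\Psi_*'(\bm q(x)))=\bm q(x)\qquad\text{for all }x\in X,
\]
where $\Psi_*':\R^N\to\R^n$ is $s'$ times differentiable, $\Psi_*:\R^n\to\R^N$ is $s$ times differentiable, and everywhere
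\[
\|\partial^\alpha\Psi_*'\|\le C_1\quad(|\alpha|\le s'),\qquad\qquad\|\partial^\alpha\Psi_*\|\le C_2\quad(|\alpha|\le s).
\]
\end{definition}

We allow any $s\ge1$ and $s'\ge0$. The encoder $\Psi_*'$ will be used only through the consequence
\begin{equation}\label{eq:range}
\bm q(x)\in\{\Psi_*(w):\|w\|\le C_1\}\qquad\text{for all }x\in X .
\end{equation}

\section{Main results}\label{sec:main}

We work under the two standing assumptions of \cite{BFFM}.

\begin{assumption}[Sampling]\label{as:sampling}
The $N_s$ training parameters are independent and uniformly distributed on $\cP$. The training times are $iT/N_t$ for $i=1,\dots,N_t$.
\end{assumption}

\begin{assumption}[Solution map]\label{as:map}
The map $\bu$ is $L$-Lipschitz on $X$ for some $L>0$, and $m=\operatorname{ess\,inf}_X\|\bu\|>0$.
\end{assumption}

The upper bound on $\|\bu\|$ that is also assumed in \cite{BFFM} follows from the compactness of $X$. We treat the sampling first, then the decoder, and finally assemble the model.

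\subsection{One snapshot per cell}\label{sec:cells}

Given an integer $H\ge1$, put $h=T/H$ and tile $\R^{p+1}$ by the cubes $b+(0,h]^{p+1}$, $b\in h\mathbb Z^{p+1}$. Let $Q_j=b_j+(0,h]^{p+1}$, $j=1,\dots,J$, be those that meet $X$ in a set of positive measure. The \emph{cells} $X_j=Q_j\cap X$ partition $X$ up to a null set. Each is a product $P_j\times I_j$, where $P_j\subset\cP$ and $I_j\subset(0,T]$ is a half-open interval of length $h$. Their number satisfies
\begin{equation}\label{eq:J}
J\le(2+\operatorname{diam}(\cP)/T)^p\,H^{p+1}.
\end{equation}

\begin{proposition}\label{prop:sampling}
Let $\delta>0$, $N_t\ge H$ and $N_s>4\delta^{-1}\sum_j|\cP|/|P_j|$. Under Assumption~\ref{as:sampling}, the following holds with probability greater than $1-\delta$. For every function $r:X\to[0,\infty)$ there are training inputs $x_j\in X_j$ such that
\begin{equation}\label{eq:select}
\sum_{j=1}^J|X_j|\,r(x_j)^2\le\frac{4|X|}{N_{data}}\sum_{x\in\Xi}r(x)^2 .
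\end{equation}
\end{proposition}

\begin{proof}
Each $I_j$ contains at least $\lfloor N_t/H\rfloor\ge N_t|I_j|/(2T)$ training times. The number of training parameters in $P_j$ is binomial with mean $N_s|P_j|/|\cP|$. By Chebyshev's inequality, it is less than half its mean with probability at most $4|\cP|/(N_s|P_j|)$. These bounds sum to less than $\delta$. Hence, with probability greater than $1-\delta$, every cell $X_j$ contains at least $N_{data}|X_j|/(4|X|)$ training inputs. On this event, given $r$, let $x_j$ minimize $r$ among the training inputs in $X_j$. Then
\[
\frac{N_{data}|X_j|}{4|X|}\,r(x_j)^2\le\sum_{x\in\Xi,\ x\in X_j}r(x)^2,
\]
and we sum over $j$.
\end{proof}

\subsection{A decoder with scalar input}

In this subsection $c_0$ denotes positive constants that depend only on $n,s,C_1,C_2$.

\begin{proposition}\label{prop:decoder}
Let $\Psi_*$ be as in Definition~\ref{def:embedding}. For every integer $K\ge1$ there is a ReLU network $\psi:\R\to\R^N$, with at most $c_0$ layers and $c_0NK^n$ active weights, such that
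\[
\min_{z\in[0,1]}\|\Psi_*(w)-\psi(z)\|\le c_0K^{-s}\qquad\text{whenever }\|w\|\le C_1 .
\]
\end{proposition}

\begin{proof}
Let $R$ be the number of multi-indices $\alpha\in\mathbb N_0^n$ with $|\alpha|<s$. List as $a_1,\dots,a_D$ the vectors
\[
\partial^\alpha\Psi_*(v),\qquad|\alpha|<s,\quad v\in K^{-1}\mathbb Z^n\cap[-C_1-1,C_1]^n .
\]
Then $\|a_j\|\le C_2$ and $D\le R(2C_1+2)^nK^n$. Using the hat function
\[
\Lambda(y)=\max\{1-|y|,0\}=\rho(y+1)-2\rho(y)+\rho(y-1),
\]
define a polygonal curve and a sawtooth by
\[
\gamma(y)=\sum_{j=1}^D\Lambda(2Dy-2j+1)\,a_j,\qquad Z(y)=\sum_{j=1}^K\Lambda(2Ky-2j+1).
\]
With powers of maps denoting iterates, the decoder is
\begin{equation}\label{eq:decoder}
\psi(z)=\sum_{i=1}^R\gamma\bigl(S^{i-1}(z)\bigr),\qquad S=Z^{n+s}.
\end{equation}

\emph{Step 1: $\Psi_*(w)$ is close to a sum of $R$ points of $\gamma$.}
As $y$ runs through $[0,1]$, the point $\gamma(y)$ travels along the segments $0\to a_1\to0\to a_2\to\dots\to a_D\to0$. So $\gamma$ is $2DC_2$-Lipschitz and visits $\theta a_j$ for every $j$ and every $\theta\in[0,1]$. Round each coordinate of $w$ down to a multiple of $1/K$ to obtain a grid point $v$. Taylor's formula, applied to $\langle e,\Psi_*\rangle$ for each unit vector $e$, gives
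\[
\biggl\|\Psi_*(w)-\sum_{|\alpha|<s}\frac{(w-v)^\alpha}{\alpha!}\,\partial^\alpha\Psi_*(v)\biggr\|\le C_2(n/K)^s .
\]
Each coefficient $(w-v)^\alpha/\alpha!$ lies in $[0,1]$. The Taylor sum therefore equals $\gamma(y_1)+\dots+\gamma(y_R)$ for some $y_1,\dots,y_R\in[0,1]$.

\emph{Step 2: one number encodes $y_1,\dots,y_R$.}
Divide $[0,1]$ into $2K$ equal closed intervals. The map $Z$ sends each of them affinely onto $[0,1]$. By induction, $S$ does the same for the division into $(2K)^{n+s}$ equal intervals. Put $y_R'=y_R$. For $i=R-1,\dots,1$, take an interval of the finer division that contains $y_i$, and choose $y_i'$ in it with $S(y_i')=y_{i+1}'$. Then $z=y_1'$ satisfies $\psi(z)=\sum_i\gamma(y_i')$, and $|y_i-y_i'|\le(2K)^{-n-s}$ for all $i$. Hence
\[
\|\Psi_*(w)-\psi(z)\|\le C_2(n/K)^s+2RDC_2(2K)^{-n-s}\le c_0K^{-s}.
\]

\emph{Step 3: size.}
The maps $Z$ and $\gamma$ are two-layer networks with at most $9K$ and $3D(N+2)$ active weights. Both vanish on $(-\infty,0]$, so placing a single neuron $y\mapsto\rho(y)$ in front of either changes nothing. Each summand in \eqref{eq:decoder} is a chain of fewer than $R(n+s)$ copies of $Z$ followed by $\gamma$. We join consecutive blocks through such single neurons, and prepend more of them to give the $R$ chains equal length. Running the chains in parallel and adding their outputs takes at most $2R(n+s)$ layers and $c_0(K+ND)$ active weights. This is at most $c_0NK^n$ after enlarging $c_0$.
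\end{proof}

\subsection{The upper bound for the relative error}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sampling} and~\ref{as:map} hold, and let $\delta>0$ and $0<\eps<1$. If $N_s$ and $N_t$ exceed thresholds that depend only on $\delta,\eps,\cP,T$ and $L/m$, then the following holds with probability greater than $1-\delta$.

Let $N$ be any POD dimension, for instance the least one, such that
\[
\sum_{k>N}\sigma_k^2\le\frac{m^2\eps^2}{9},
\]
and suppose that the reduced solutions admit a perfect embedding as in Definition~\ref{def:embedding}. Then there is a POD-DL-ROM $\bV\psi\circ\phi$ with $\ER<\eps$ in which
\begin{itemize}
\item the decoder $\psi:\R^n\to\R^N$ has at most $c$ layers and $cN\eps^{-n/s}$ active weights;
\item the reduced network $\phi:\R^{p+1}\to\R^n$ has three layers and at most $c\,\eps^{-(p+1)}$ active weights.
\end{itemize}
The constant $c$ depends only on $\cP,T,L,m,C_1,C_2,p,n,s$.
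\end{theorem}

\begin{proof}
It suffices to use one latent coordinate. The other $n-1$ are set to zero by $\phi$ and ignored by $\psi$, which costs no active weights. With $c_0$ from Proposition~\ref{prop:decoder}, put
\[
\eta=\frac{m\eps}{8|X|^{1/2}},\qquad H=\bigl\lceil LT\sqrt{p+1}/\eta\bigr\rceil,\qquad K=\bigl\lceil(c_0/\eta)^{1/s}\bigr\rceil .
\]
Take the cells of Section~\ref{sec:cells} for this $H$. Two values of $\bu$ on the same cell are at distance at most $Lh\sqrt{p+1}\le\eta$, and $J\le c\,\eps^{-(p+1)}$ by \eqref{eq:J}. Take $N_s,N_t$ as in Proposition~\ref{prop:sampling} and work on the event it provides. For $r(x)=\|\bu(x)-\bV\bm q(x)\|$, relations \eqref{eq:select} and \eqref{eq:pod} give points $x_j\in X_j$ with
\[
\sum_j|X_j|\,r(x_j)^2\le4\sum_{k>N}\sigma_k^2\le\Bigl(\frac{2m\eps}{3}\Bigr)^2 .
\]

Let $\psi$ be the decoder of Proposition~\ref{prop:decoder}. It has the stated size because $K\le c\,\eps^{-1/s}$. By \eqref{eq:range}, there are codes $z_j\in[0,1]$ with $\|\bm q(x_j)-\psi(z_j)\|\le\eta$. Since $\bV$ preserves norms, every $x\in X_j$ satisfies
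\[
\|\bu(x)-\bV\psi(z_j)\|\le\|\bu(x)-\bu(x_j)\|+r(x_j)+\|\bm q(x_j)-\psi(z_j)\|\le2\eta+r(x_j).
\]
If the lookup table $\phi_\infty=\sum_jz_j\mathbf 1_{Q_j}$ is used in place of $\phi$, the triangle inequality in $L^2(X)$ therefore yields
\begin{equation}\label{eq:table}
\ER\le\frac1m\Bigl(2\eta|X|^{1/2}+\frac{2m\eps}{3}\Bigr)=\frac{11}{12}\,\eps .
\end{equation}

It remains to turn the table into a network. Write $x^{(l)}$ for the $l$-th coordinate of $x$, and for $\lambda>0$ set
\[
\phi_\lambda(x)=\sum_{j=1}^Jz_j\,\rho\biggl(1-\lambda\sum_{l=1}^{p+1}\Bigl[\rho\bigl(b_j^{(l)}-x^{(l)}\bigr)+\rho\bigl(x^{(l)}-b_j^{(l)}-h\bigr)\Bigr]\biggr).
\]
For every $\lambda$, this is a three-layer network with at most $(6p+8)J$ active weights. The inner sum vanishes on the closure of $Q_j$ and is positive elsewhere, so $\phi_\lambda\to\phi_\infty$ almost everywhere as $\lambda\to\infty$. Moreover, $\psi$ is continuous and bounded, and $\|\bu\|\ge m$ almost everywhere. By dominated convergence, the relative error for $\phi_\lambda$ tends to that for $\phi_\infty$. In view of \eqref{eq:table}, $\phi=\phi_\lambda$ gives $\ER<\eps$ once $\lambda$ is large.
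\end{proof}

\begin{remark}\label{rem:constants}
Theorem~\ref{thm:main} implies \cite[Theorem 3.3]{BFFM}, since $\eps^{-n/s}\le\eps^{-n/(s-1)}$ and $n\ge1$. Two details of the printed statement have to be understood as follows, whatever proof is used. First, the bound $c\log(\eps^{-1})$ on the number of layers tends to zero as $\eps\to1$, so the logarithm must be read as $\max\{1,\log(\eps^{-1})\}$. Second, $m$ is missing from the list of arguments of $c$ in \cite{BFFM}, although the proof there uses tolerances proportional to $m\eps$. Appendix~\ref{app} shows that the dependence on $m$ cannot be removed.
\end{remark}

\section{Comparative analysis with the existing proof}\label{sec:comparison}

\subsection{Sampling and projection}

In \cite{BFFM} the error is split into sampling, POD and network contributions. The first is the discrepancy between the integral and the empirical mean of the squared POD residual, and it is handled by a law of large numbers. This step is delicate, because the residual depends on the sample through $\bV$. The event in Proposition~\ref{prop:sampling} involves only the number of training inputs in each cell, so it serves all matrices $\bV$ at once. We lose a factor $2$ in the POD error, which the threshold $m^2\eps^2/9$ leaves room for. The sample sizes are explicit and do not depend on $N_h$, on $N$ or on the embedding.

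\subsection{Approximating a range instead of a function}

The original proof propagates the error of $\phi$ through $\psi$. It must therefore control the Lipschitz constant of $\psi$, which is the reason for using \cite{GKP} and for the exponent $n/(s-1)$. One could instead propagate the error through $\Psi_*$, but Yarotsky's theorem would still be needed, with its partition of unity and its networks for approximate squares and products. Both approximation theorems also concern scalar functions. Applied to each of the $N$ outputs, they lose a factor $\sqrt N$ in the Euclidean error, and a further argument is needed to remove it.

In the present proof the lookup table returns the codes exactly, so there is no latent error to propagate. The decoder is the single formula \eqref{eq:decoder}, which involves no multiplication of variables and no gluing of local approximations. Its error is estimated directly in $\R^N$. The only outside tools are Taylor's formula, Chebyshev's inequality and dominated convergence.

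The original construction does have properties that go beyond the statement of the theorem and that ours lacks. It approximates $\bm q$ uniformly, its latent variable stays close to $\Psi_*'(\bm q)$, and its decoder has a Lipschitz constant bounded independently of $\eps$. Our decoder oscillates rapidly, and we do not propose it as an architecture to be trained.

\section*{Conclusions}

We have proved the upper bound of \cite{BFFM} from first principles, with constant depth and fewer active weights. The proof rests on two observations: one training snapshot per grid cell suffices, and the decoder only has to pass near the reduced solutions. It also shows what the bound measures. The dimension $n$ and the regularity $s$ determine how many Taylor vectors the decoder stores, while the latent layer itself can have width one. Any advantage of a wider latent layer must therefore come from something this bound does not capture, such as stability or ease of training.

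\appendix
\section{Additional proofs}\label{app}

\subsection{The constant must depend on $m$}

We prove the last claim of Remark~\ref{rem:constants}; it is not used in Section~\ref{sec:main}. Let $\cP=\cT=[0,1]$ and $N_h=2$, and for an integer $k\ge1$ let
\[
\bu(\mu,t)=\frac1{2\pi k}\,(\cos2\pi kt,\ \sin2\pi kt).
\]
Then $L=1$ and $m=1/(2\pi k)$. For any sample we have $N\in\{1,2\}$ and $\|\bm q\|\le1$. Definition~\ref{def:embedding} holds, for any prescribed $s,s'$, with $n=N$ and with $\Psi_*=\Psi_*'$ a fixed smooth, compactly supported map equal to the identity on the unit ball. Thus $(n,C_1,C_2)$ takes at most two values as $k$ and the sample vary.

Suppose that $c$ did not depend on $m$. For $\eps=1/2$, the two networks would then have at most $W$ active weights in total, with $W$ independent of $k$. At most $W$ neurons are nonconstant. Taken in order, each at most doubles the number of intervals on which the computation is affine in $t$. Hence, for each $\mu$, the map $t\mapsto\bV\psi(\phi(\mu,t))$ is affine on at least $k-2^W$ of the intervals $[(i-1)/k,i/k]$. On such an interval $\cos2\pi kt$ is orthogonal to all affine functions, so the first component contributes at least $1/(2k)$ to the time integral in $\ER^2$. It follows that
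\[
\ER^2\ge\frac{k-2^W}{2k}>\frac14\qquad\text{for }k>2^{W+1},
\]
which contradicts $\ER<1/2$. \qed

\end{document}
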